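# Finite-Sample Conservativeness of Bayes Factor Adjustment with Fitted Priors, with Application to Functional Adaptive Shrinkage

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Bayes factor (BF)-based adjustment that Zhang, Carbonetto and Stephens (2026) use to estimate the proportion of null units conservatively. Their guarantee is asymptotic, assumes iid null units, and treats the alternative prior as fixed. We prove a finite-sample guarantee in which the $K$ mixture weights of the prior may be fitted to the same data in any way. The null units may have different distributions and may be dependent in blocks of size $b$. With buffer $\epsilon$, the probability of underestimating the number of nulls by more than $b\{5K+2\log(1/\alpha)\}/\log(1+\epsilon)$ is at most $\alpha$, whatever the number of units. For $\epsilon\le1/4$ and $\alpha\le1/10$, this margin is optimal up to an absolute constant, jointly in $K$, $b$, $\epsilon$ and $\alpha$. We also find the exact exponential rate of the worst-case failure probability, and we show that optimizing the weights gives an estimate with the smallest limit that conservativeness allows. The main tool is a moment inequality for maximized mixture likelihood ratios that does not involve the sample size and needs only first moments.

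*Keywords:* Multiple hypothesis testing; Null proportion; E-value; Empirical Bayes; Concentration inequality

## 1 Introduction

Large genomic studies test many hypotheses at once, and their conclusions depend on the proportion $\pi_0$ of hypotheses that are null. Empirical Bayes methods estimate this proportion together with a prior for the non-null effects, often a mixture of $K$ fixed components (Stephens, 2017). When that prior is misspecified, the estimate of $\pi_0$ can be too small, which overstates the evidence for each discovery.

One remedy uses the fact that a Bayes factor has mean one under the null. Wen (2017) proposed to count how many of the smallest BFs can be averaged before the average reaches one. Zhang, Carbonetto and Stephens (2026), henceforth ZCS, use this rule with threshold $1+\epsilon$ in their functional adaptive shrinkage (FASH) method. Their main theorem states that, for iid null units and a fixed buffer $\epsilon>0$, the estimate is almost surely at least $\pi_0$ once the number of nulls is large enough. The theorem does not say how large is enough, or by how much the estimate can fall short. Its proof also treats the mixture weights as fixed, although the algorithm estimates them from the same data.

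Finite-sample tools exist when the BFs, or more generally the e-values, are specified in advance. Vovk and Wang (2023, 2024) bound the number of true discoveries by merging e-values. Ming et al. (2026) and Vlassis and Thomas (2026) give stronger global tests under independence. Cho, Lindon and Kallus (2026) construct estimates of the null proportion that are conservative in expectation under arbitrary dependence, along with confidence sets. Their estimates are nearly sharp for suitable tuning weights, which must be chosen before seeing the e-values they multiply. These results do not cover a mixture prior fitted to the same data. The standard way to allow such fitting is the regret bound of Cover and Ordentlich (1996), which for $J$ units multiplies error probabilities by a factor of order $J^{K/2}$.

In this work we analyze the adjustment with fitted weights, for null units that may be heterogeneous and dependent. We obtain three results.

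1. We bound the worst-case probability of missing $r$ null units from above and below, at every sample size. The exponents match to leading order, and the cost of fitting has no factor of $J$ (Theorem 1).
2. An explicit correction turns the estimate into an upper confidence bound (Corollary 1). The size of this correction is optimal up to an absolute constant (Theorem 2).
3. With optimized weights, the corrected estimate converges to the largest null proportion compatible with the distribution of the BFs (Theorem 3).

### 1.1 Organization of Paper

Section 2 shows by example why a correction is needed. Section 3 states the results and proves the key inequality. Section 4 checks the assumptions for FASH, and Section 5 discusses limitations. The remaining proofs are in Appendix A.

## 2 A Motivating Example

Suppose that all $J$ units are null and iid, and that each reports a category in $\{0,1,\dots,K\}$. Fix a positive integer $m$, put $M=(1+\epsilon)J/m$, and take $J$ large enough that $M\ge K$. Under the null, each category $k\ge1$ has probability $1/M$. The $k$th alternative component always produces category $k$, so its BF is $M$ on that category and zero elsewhere.

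Let $N_k$ be the number of units in category $k$. Suppose the analyst puts equal weight on the components in $S=\{k\ge1:N_k>m\}$, which are the ones the data favor. Then $\sum_{k\in S}N_k$ units have BF equal to $M/|S|$, and the rest have BF zero. Remove the largest

$$D=\sum_{k=1}^K(N_k-m)_+ \tag{1}$$

BFs. Those that remain still sum to $mM=(1+\epsilon)J$, so the adjustment misses at least $D$ null units.

For large $J$, the $N_k$ are nearly independent Poisson variables with mean $m/(1+\epsilon)$. With $\epsilon=0.01$, $m=2500$ and $K=52$, each exceeds $m$ with probability about $0.3$, and $D$ is about $500$ on average. The estimate is therefore almost certain to be too small, however large $J$ is. This does not contradict the theorem of ZCS, because the null distribution here depends on $J$. It shows that no sample size suffices for all models.

## 3 BF-based Adjustment in Finite Samples

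### 3.1 Notation

We write $[J]=\{1,\dots,J\}$, $x_+=\max(x,0)$, and $\mathbf 1$ for a vector of ones. Inequalities between vectors hold coordinatewise. For $v\ge0$ in $\mathbb R^K$, let $|v|=\sum_kv_k$. The standard normal upper tail is $\bar\Phi$, and

$$\mathrm{kl}(q,p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p},\qquad 0\log0=0.$$

### 3.2 Problem Setup

Unit $j\in[J]$ has marginal likelihood $\ell_{j0}$ under the null and $\ell_{jk}$ under alternative component $k\in[K]$. Put $X_{jk}=\ell_{jk}/\ell_{j0}$ and $\mathbf X_j=(X_{j1},\dots,X_{jK})\in[0,\infty)^K$. For weights $w\ge0$ with $|w|=1$, the BF of unit $j$ is $\mathrm{BF}_j(w)=w^T\mathbf X_j$.

Let $\mathcal H_0$ be the set of null units, with $J_0=|\mathcal H_0|$ and $\pi_0=J_0/J$. If $\mathcal H_0$ is random, we condition on it. We make two assumptions.

**(A1)** $\mathbb EX_{jk}\le1$ for all $j\in\mathcal H_0$ and $k\in[K]$.

**(A2)** $\mathcal H_0$ can be split into at most $b$ groups such that, within each group, the vectors $\mathbf X_j$ are mutually independent.

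Independent null units have $b=1$. Independent blocks of at most $b$ units also satisfy (A2): put the $i$th member of each block in group $i$. Janson (2004) describes dependence in the same way. Nothing is assumed about the non-null units, which may even depend on the null ones.

For a buffer $\epsilon>0$, define

$$\hat J_0(w)=\min\{d\in[J]:\text{the $d$ smallest }\mathrm{BF}_j(w)\text{ have average at least }1+\epsilon\}, \tag{2}$$

with $\hat J_0(w)=J$ if there is no such $d$. The algorithm of ZCS restricts $d$ to the counts produced by a grid of cutoffs. Its count is therefore at least (2), with equality when the BFs are distinct and the grid is fine enough.

To cover every way of fitting the weights, we study $\hat J_{\min}=\min_w\hat J_0(w)$. For an integer $r\ge1$, let

$$Q(J_0,r)=\sup\ \mathbb P(\hat J_{\min}\le J_0-r),$$

where the supremum is over all $J\ge J_0$ and all distributions satisfying (A1) and (A2). This worst-case probability also depends on $K$, $b$ and $\epsilon$. It is zero when $r\ge J_0$.

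### 3.3 The Cost of Fitting the Prior

The following lemma limits how far fitting can inflate the likelihood of the null units.

**Lemma 1 (Moments of the maximized likelihood ratio).** Let $\mathbf X_1,\dots,\mathbf X_n$ be independent random vectors in $[0,\infty)^K$ with $\mathbb E\mathbf X_j\le\mathbf 1$. On $\Delta=\{v\ge0:|v|\le1\}$, define

$$F(v)=\prod_{j=1}^n\{1+v^T(\mathbf X_j-\mathbf 1)\},\qquad F^*=\max_{v\in\Delta}F(v).$$

Then, for every $n$ and every $0\le s<1$,

$$\mathbb E\,(F^*)^s\le\Big(\frac6{1-s}\Big)^K .$$

*Proof.* Adding nonnegative constants to the $X_{jk}$ can only increase $F$, so we may assume $\mathbb E\mathbf X_j=\mathbf 1$. Each factor of $F(v)$ is then nonnegative with mean one. Put

$$\gamma=\frac{1-s}3,\qquad g(v)=\mathbb E\,F(v)^{1-\gamma}\in(0,1],\qquad Z=\int_\Delta g(v)\,dv .$$

We first show that

$$\mathbb E\,F(v/2)^{-1}\le g(v)^{-1/\gamma}. \tag{3}$$

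By independence, it suffices to treat one factor $Y$ of $F(v)$. The corresponding factor of $F(v/2)$ is $(1+Y)/2$. Since $(\sqrt Y+1)^2\le2(1+Y)$,

$$\frac2{1+Y}=1-\frac{Y-1}2+\frac{(Y-1)^2}{2(1+Y)}\le1-\frac{Y-1}2+(\sqrt Y-1)^2 .$$

With $\rho=\mathbb E\sqrt Y$, this gives $\mathbb E\{2/(1+Y)\}\le3-2\rho\le\rho^{-2}$. Hölder's inequality gives $\mathbb EY^{1-\gamma}\le\rho^{2\gamma}(\mathbb EY)^{1-2\gamma}=\rho^{2\gamma}$. Together these prove (3).

Next define

$$A=\frac1Z\int_\Delta F(v)^{1-\gamma}dv,\qquad B=\frac1Z\int_\Delta\frac{g(v)^{1+1/\gamma}}{F(v/2)}\,dv .$$

Then $\mathbb EA=1$, and $\mathbb EB\le1$ by (3). Integrating the identity

$$g(v)=\{F(v/2)^\gamma\}^{1/(1+\gamma)}\,\{g(v)^{1+1/\gamma}/F(v/2)\}^{\gamma/(1+\gamma)}$$

and applying Hölder's inequality yields

$$\int_\Delta F(v/2)^\gamma dv\ge ZB^{-\gamma}. \tag{4}$$

Let $v^*$ maximize $F$, and put $\eta=\gamma/(1-\gamma)\in[\gamma,1/2]$. The map $v\mapsto u=(1-\eta)v^*+\eta v/2$ sends $\Delta$ into itself and has Jacobian $(\eta/2)^K$. Since $F$ is log-concave,

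$$F(u)^{1-\gamma}\ge(F^*)^{1-2\gamma}F(v/2)^\gamma .$$

Restricting the integral in $A$ to the image of this map and using (4), we get $A\ge(\gamma/2)^K(F^*)^{1-2\gamma}B^{-\gamma}$. Hence

$$(F^*)^{(1-2\gamma)/(1+\gamma)}\le(2/\gamma)^K\,A^{1/(1+\gamma)}B^{\gamma/(1+\gamma)} .$$

By Hölder's inequality, the right side has expectation at most $(2/\gamma)^K=\{6/(1-s)\}^K$. The left side is at least $(F^*)^s$, because $F^*\ge F(0)=1$ and $(1-2\gamma)/(1+\gamma)\ge1-3\gamma=s$. ∎

Sharper results are known in two special cases. For $K=1$, Ming et al. (2026) prove $\mathbb P(F^*\ge t)\le1/t$. For multinomial data, Agrawal (2020) proves a moment bound of the same form without the factor 6. Related work gives dimension-dependent bounds without logarithmic factors for exp-concave learning under boundedness conditions (Puchkin and Zhivotovskiy, 2023), and bounds the local Hellinger entropy of mixtures (Compton et al., 2026).

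The proof combines three known devices: shrinking the simplex toward the maximizer (Blum and Kalai, 1999), weighting by a distribution-dependent local prior (Catoni, 2007), and averaging with the true density (van de Geer, 1993).

### 3.4 Conservativeness of the Adjusted Estimate

For integers $1\le r<n$, define the rate

$$I(n,r)=\min_{m\in[n-r]}\ n\,\mathrm{kl}\Big(\frac{m+r}n,\ \frac m{(1+\epsilon)(n-r)}\Big). \tag{5}$$

Lemma A1 in the appendix shows that $I(n,r)\ge r\log(1+\epsilon)$.

**Theorem 1 (Worst-case probability of underestimation).** Let $\epsilon>0$, $1\le r<J_0$ and $x=I(J_0,r)/b$.

(i) For every $0\le s<1$, $Q(J_0,r)\le\{6/(1-s)\}^Ke^{-sx}$. In particular, if $x\ge K$,

$$Q(J_0,r)\le\Big(\frac{6ex}K\Big)^Ke^{-x}.$$

(ii) If $b$ divides $J_0$ and $r$, then

$$Q(J_0,r)\ge\bar\Phi\Big(\sqrt{2I(J_0/b,\,r/b)}\Big).$$

(iii) Suppose that $b$ divides $J_0$ and $r$, and that $\epsilon\to0$, $r/J_0\to0$ and $r\epsilon/(bK)\to\infty$. Then

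$$\log Q(J_0,r)=-(2+o(1))\,\frac{r\epsilon}b .$$

The proof is in Appendix A. For independent null units, parts (i) and (ii) give

$$\log Q=-I+O\{K\log(2I/K)\}\qquad\text{whenever }I\ge K,$$

with an absolute implied constant. So (5) is the correct exponent for all $J_0$, $r$ and $\epsilon$ once $I/K$ is large.

Part (i) suggests the following procedure.

> **Algorithm 1: Corrected BF-based adjustment.**
>
> *Require:* the vectors $\mathbf X_j$, the dependence parameter $b$, a buffer $\epsilon>0$ and a level $\alpha\in(0,1)$.
>
> 1. Choose weights $\hat w$ from the data in any way, for example by maximum likelihood.
> 2. Compute $\hat J_0(\hat w)$ from (2).
> 3. Return
> $$\hat\pi_0^+=\min\Big\{1,\ \frac{\hat J_0(\hat w)}J+\frac{b\{5K+2\log(1/\alpha)\}}{J\log(1+\epsilon)}\Big\}.$$

**Corollary 1 (The corrected estimate is conservative).** Under (A1) and (A2), $\mathbb P(\hat\pi_0^+\ge\pi_0)\ge1-\alpha$. For any sequence of such data sets indexed by $J$, the choice $\alpha=J^{-2}$ gives $\hat\pi_0^+\ge\pi_0$ for all large $J$, almost surely. Here $K$, $b$, $\epsilon$ and all distributions may change with $J$.

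*Proof.* Let $r=\lceil b\{5K+2\log(1/\alpha)\}/\log(1+\epsilon)\rceil$. If $\hat\pi_0^+<\pi_0$, then $\hat J_{\min}\le J_0-r$. This is impossible if $r\ge J_0$. Otherwise, Theorem 1(i) with $s=1/2$ and the bound $I\ge r\log(1+\epsilon)$ give $Q(J_0,r)\le12^Ke^{-5K/2}\alpha\le\alpha$. The second claim follows from the Borel–Cantelli lemma. ∎

If $b(K+\log J)=o(J)$, taking $\alpha=J^{-2}$ and $\epsilon=\{b(K+\log J)/J\}^{1/2}$ makes both the buffer and the correction vanish. Since (2) is nondecreasing in $\epsilon$, the corrected estimate then exceeds the fixed-buffer estimate with the same weights by at most $o(1)$.

The uncorrected statement of ZCS also extends to fitted weights. If $\hat J_{\min}<J_0$, the null BFs average at least $1+\epsilon$ for some $w$, so the null $X_{jk}$ do so for some $k$. For fixed $K$, fixed $\epsilon$ and iid null vectors, the strong law rules this out eventually.

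### 3.5 Optimality

The correction in Algorithm 1 has the right order in all its parameters.

**Theorem 2 (The correction has optimal order).** Let $0<\epsilon\le1/4$ and $0<\alpha\le1/10$. Let $r_\alpha$ be the smallest $r\ge1$ such that $Q(J_0,r)\le\alpha$ for all $J_0$. Then

$$\frac1{152}\cdot\frac{b\{K+\log(1/\alpha)\}}\epsilon\ \le\ r_\alpha\ \le\ 6\cdot\frac{b\{K+\log(1/\alpha)\}}\epsilon .$$

The lower bound holds even if $Q(J_0,r)\le\alpha$ is required only for infinitely many $J_0$.

Because Corollary 1 holds for all weights at once, we may choose $\hat w$ to minimize $\hat J_0(w)$. The sum of the $d$ smallest BFs is concave and piecewise linear in $w$, so this requires only linear programming and bisection on $d$.

To describe the resulting limit, let $P$ be a distribution on $[0,\infty)^K$. Let $\pi^*(P)$ be the supremum of those $\pi\in[0,1]$ for which $P=\pi P_0+(1-\pi)P_1$, where $P_0$ and $P_1$ are distributions and $P_0$ has mean at most $\mathbf 1$.

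**Theorem 3 (Optimized weights give the smallest possible limit).** Fix $K$, and let $\mathbf X_1,\mathbf X_2,\dots$ be iid from $P$.

(i) Run Algorithm 1 with minimizing weights, $b=1$, $\epsilon=J^{-1/3}$ and $\alpha=J^{-2}$. Then $\hat\pi_0^+\to\pi^*(P)$ almost surely.

(ii) Fix $\alpha\in(0,1)$. Let $U_J$ be any function of $\mathbf X_1,\dots,\mathbf X_J$ such that $\mathbb P(U_J\ge\pi_0)\ge1-\alpha$ whenever (A1) and (A2) hold with $b=1$. Then $\liminf_J\mathbb P\{U_J\ge\pi^*(P)-\eta\}\ge1-\alpha$ for every $\eta>0$.

Both theorems are proved in Appendix A. Theorem 3 parallels the sharpness theorem of Cho, Lindon and Kallus (2026), and its proof uses the hinge function that defines their estimator. Here the limit is attained with weights learned from the same data.

## 4 Application to Functional Adaptive Shrinkage

In FASH, unit $j$ provides effect estimates $\hat{\boldsymbol\beta}_j\sim N(\boldsymbol\beta_j,\mathbf S_j)$ with $\mathbf S_j$ known. The null hypothesis places $\boldsymbol\beta_j$ in a proper subspace $V_j$, such as the constant or linear functions evaluated at the observed times. Prior component $k$ is the sum of a flat part on $V_j$ and a $N(0,\mathbf C_{jk})$ deviation, with $\mathbf C_{j0}=0$.

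ZCS note that their theorem does not apply when the true null effects are not diffuse. Our assumption (A1) still holds in that case, by the restricted likelihood identity of Harville (1974). Let the rows of $\mathbf A_j$ be an orthonormal basis of $V_j^\perp$. Integrating out the flat part gives

$$\ell_{jk}=c_j\,f_{jk}(\mathbf A_j\hat{\boldsymbol\beta}_j),$$

where $f_{jk}$ is the $N(0,\mathbf A_j(\mathbf C_{jk}+\mathbf S_j)\mathbf A_j^T)$ density and $c_j$ does not depend on $k$. For every fixed $\boldsymbol\beta_j\in V_j$, the vector $\mathbf A_j\hat{\boldsymbol\beta}_j$ has density $f_{j0}$. Hence $\mathbb EX_{jk}=1$.

For a null unit, $\mathbf X_j$ depends only on the estimation error, so (A2) is a condition on the errors alone. Corollary 1 therefore covers FASH with arbitrary null effect functions, unit-specific standard errors and maximum-likelihood weights.

The cardiomyocyte analysis of ZCS has $J=1{,}009{,}173$ and $K=52$. At that size, with $\alpha=0.05$ and $\epsilon=0.015$, the correction is about $0.018\,b$. This is modest for independent units. It is too large to be useful if all variants of a gene are treated as arbitrarily dependent.

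## 5 Discussion

We have replaced the asymptotic guarantee for the BF-based adjustment by finite-sample bounds that allow fitted priors, heterogeneous null units and dependence. In the worst case, each fitted mixture weight costs of order $b/\epsilon$ null units, and this cost does not grow with the number of tests.

The results have three limitations. First, we have not optimized the absolute constants, and we do not know the best polynomial factor in Theorem 1(i). Second, the lower bounds range over all BFs satisfying (A1) and (A2) and all weight rules. A particular Gaussian model with maximum-likelihood weights may need a smaller correction. Third, like the theorem of ZCS, our results concern $\pi_0$. They do not show that false discovery rates computed from a misspecified alternative are calibrated.

## Appendix A: Additional Proofs and Derivations

Throughout, $a=1+\epsilon$. We use the inequality of Zubkov and Serov (2013): for $0<p<1$ and an integer $k$ with $np\le k\le n$,

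$$\mathbb P\{\mathrm{Bin}(n,p)\ge k\}\ge\bar\Phi\Big(\sqrt{2n\,\mathrm{kl}(k/n,p)}\Big). \tag{6}$$

(The case $k=n$ follows directly from $\bar\Phi(z)\le e^{-z^2/2}$.) For $0<p<q\le1$, the identity $\mathrm{kl}(q,p)=\int_p^q(q-u)\{u(1-u)\}^{-1}du$ gives

$$\frac{(q-p)^2}{2q(1-p)}\le\mathrm{kl}(q,p)\le\frac{(q-p)^2}{2p(1-q)}. \tag{7}$$

### Two preliminary lemmas

Given $1\le r<n$, put $d=n-r$. For $m\in[d]$, put $q_m=(m+r)/n$ and $p_m=m/(ad)$. Note that $p_m<m/d\le q_m\le1$.

**Lemma A1 (Size of the rate).** We have $I(n,r)\ge r\log a$. If $\epsilon\to0$, $r/n\to0$ and $r\epsilon\to\infty$, then $I(n,r)\sim2r\epsilon$.

*Proof.* Fix $m$, and write $q=q_m$, $p=p_m$ and $u=m/d$. Since $u/p=a$, expanding the logarithms gives

$$n\,\mathrm{kl}(q,p)=r\log a+n\,\mathrm{kl}(q,u)+d\,\mathrm{kl}(u,p)\ge r\log a .$$

For the second claim, put $\delta=\epsilon d$. From $nq=r+(d+\delta)p$ we obtain

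$$(n+\delta)(q-p)=\delta q+r(1-p),\qquad d(q-p)=\delta p+r(1-q).$$

The first identity and the AM–GM inequality give $(q-p)^2\ge4r\delta\,q(1-p)/(n+\delta)^2$. By (7), $I(n,r)\ge2nr\delta/(n+\delta)^2\sim2r\epsilon$.

The two terms on the right of the second identity are $\epsilon m/a$ and $r(d-m)/n$. They are equal at the real number $m^*\in(0,d)$ satisfying

$$\frac1{m^*}=\frac1d+\frac{n\epsilon}{ard},\qquad\frac1{d-m^*}=\frac1d+\frac{ar}{n\epsilon d}.$$

Both right sides tend to zero. Hence, at $m=\lceil m^*\rceil$, the ratio of the two terms tends to one, and $d^2(q-p)^2\sim4r\delta\,p(1-q)$. By (7), $I(n,r)\le(1+o(1))\,2nr\delta/d^2\sim2r\epsilon$. ∎

**Lemma A2 (A large trimmed mean forces a large likelihood ratio).** Suppose that $0\le z_1\le\dots\le z_n$ and $z_1+\dots+z_d\ge ad$. Then there is $y\ge0$ with

$$\prod_{i=1}^n\frac{y+z_i}{1+y}\ge e^{I(n,r)}.$$

*Proof.* For $m\in[d]$, let $z^{(m)}\in\mathbb R^n$ consist of $d-m$ zeros followed by $m+r$ entries equal to $1/p_m$. With $z_0=0$, put $\omega_m=p_m(z_{d-m+1}-z_{d-m})\ge0$. The $i$th entry of $\sum_m\omega_mz^{(m)}$ is $z_{\min(i,d)}\le z_i$. Also $\sum_m\omega_m=(z_1+\dots+z_d)/(ad)\ge1$. After scaling the $\omega_m$ down, we have

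$$z\ge\sum_m\omega_mz^{(m)},\qquad\sum_m\omega_m=1 .$$

Let $y_m=(1-q_m)/(q_m-p_m)\ge0$, so that

$$\frac{y_m}{1+y_m}=\frac{1-q_m}{1-p_m},\qquad\frac{y_m+1/p_m}{1+y_m}=\frac{q_m}{p_m}.$$

Writing $G$ for the geometric mean of $n$ numbers, we get

$$G(y_m\mathbf 1+z^{(m)})=(1+y_m)\,e^{\mathrm{kl}(q_m,p_m)}\ge(1+y_m)\,e^{I(n,r)/n}.$$

The function $G$ is concave and nondecreasing on $[0,\infty)^n$. So $y=\sum_m\omega_my_m$ satisfies $G(y\mathbf 1+z)\ge(1+y)e^{I(n,r)/n}$, which is the claim. ∎

### Proof of Theorem 1

(i) Put $n=J_0$ and $d=n-r$. Form $F$ and $F^*$ as in Lemma 1, using the null units only.

Suppose that $\hat J_0(w)\le d$ for some $w$. Since $d<J$, the set in (2) is nonempty. Running averages of sorted values are nondecreasing, so the $d$ smallest BFs average at least $a$. The same is then true of the $d$ smallest null BFs.

Apply Lemma A2 to the sorted null BFs, and set $v=w/(1+y)\in\Delta$. Then

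$$1+v^T(\mathbf X_j-\mathbf 1)=\frac{y+\mathrm{BF}_j(w)}{1+y},$$

so $F^*\ge F(v)\ge e^{I(n,r)}$. We have shown that

$$\{\hat J_{\min}\le J_0-r\}\subseteq\{F^*\ge e^{bx}\}. \tag{8}$$

Let $F_1^*,\dots,F_b^*$ be the corresponding maxima for the groups in (A2), with value one for an empty group. Then $F^*\le\prod_cF_c^*$. Hölder's inequality and Lemma 1 give

$$\mathbb E\,(F^*)^{s/b}\le\prod_{c=1}^b\{\mathbb E\,(F_c^*)^s\}^{1/b}\le\Big(\frac6{1-s}\Big)^K .$$

Markov's inequality and (8) prove the first bound. Taking $s=1-K/x$ proves the second.

(ii) Put $n=J_0/b$ and $r'=r/b$. Let $m$ attain the minimum defining $I(n,r')$, and put $p=m/\{a(n-r')\}$. Draw $n$ iid variables that equal $1/p$ with probability $p$ and zero otherwise. Take $J=J_0$, and assign each variable to all $K$ coordinates of $b$ units. Then (A1) and (A2) hold.

If at least $m+r'$ of the variables are nonzero, the $J_0-r$ smallest BFs sum to at least $bm/p=a(J_0-r)$. In that case $\hat J_{\min}\le J_0-r$. Inequality (6) now gives the claim.

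(iii) By Lemma A1, both $x$ and $I(J_0/b,r/b)$ are asymptotic to $2r\epsilon/b$. Since $x/K\to\infty$, we have $K\log(6ex/K)=o(x)$. Also $\log\bar\Phi(\sqrt{2t})\sim-t$ as $t\to\infty$. The claim follows from (i) and (ii). ∎

### Proof of Theorem 2

Write $L=\log(1/\alpha)$. The proof of Corollary 1 and the inequality $\log a\ge7\epsilon/8$ give

$$r_\alpha\le1+\frac{8b(5K+2L)}{7\epsilon}\le\frac{6b(K+L)}\epsilon .$$

For the lower bound, we use the example of Section 2. Fix an integer $h\ge1$, and put

$$m=\lceil h/\epsilon\rceil,\qquad n=\lfloor J_0/b\rfloor,\qquad M=aJ_0/(bm).$$

For large $J_0$ we have $M\ge K$. Draw $n$ iid vectors that equal $M$ times the $k$th unit vector with probability $1/M$ for each $k\in[K]$, and zero otherwise. Take $J=J_0$, assign each vector to $b$ units, and give any remaining units the zero vector. Then (A1) and (A2) hold.

Let $N_k$ count the draws of type $k$, let $S=\{k:N_k>m\}$, and define $D$ by (1). Suppose that $1\le r\le bD$, so that $S$ is nonempty. Uniform weights on $S$ give $b(m|S|+D)$ nonzero BFs, each equal to $M/|S|$. The $J_0-r$ smallest BFs then sum to at least $bmM=aJ_0$. Hence $\hat J_{\min}\le J_0-r$.

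As $J_0\to\infty$, the $N_k$ converge jointly to independent Poisson variables with mean $\mu=m/a$. By (6) and (7), the limit of $\mathbb P(N_k\ge m+h)$ is at least $\bar\Phi(z)$, where $z>0$ and

$$z^2=\frac{(m+h-\mu)^2}\mu=h\epsilon\,(\xi+2+\xi^{-1}),\qquad\xi=\frac{ah}{m\epsilon}.$$

Since $h\le m\epsilon\le h+\epsilon\le ah$, we have $1\le\xi\le5/4$, and so $z^2\le4.5\,h\epsilon$. Moreover, $D\ge h\,|\{k:N_k\ge m+h\}|$. Therefore

$$\liminf_{J_0\to\infty}Q(J_0,r)\ge\mathbb P\Big\{\mathrm{Bin}(K,\theta_h)\ge\frac r{bh}\Big\},\qquad\theta_h=\bar\Phi\big(\sqrt{4.5\,h\epsilon}\big). \tag{9}$$

First take $h=\lfloor1/(4\epsilon)\rfloor$, which is at least $1$ and at least $1/(8\epsilon)$. Then $\theta_h\ge\bar\Phi(1.07)>1/8$. Let $W\sim\mathrm{Bin}(K,1/8)$.

- If $r\le b$, the right side of (9) is at least $\mathbb P(W\ge1)\ge1/8>\alpha$.
- If $r\le bK/(128\epsilon)$, it is at least $\mathbb P(W\ge K/16)$. For $K\le16$ this is at least $1/8$. For $K>16$, Cantelli's inequality shows that it is at least $K/(K+28)>1/8$.

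Next suppose that $b<r\le bL/(24\epsilon)$, and take $h=\lceil r/b\rceil\le L/(12\epsilon)$. The standard bound $\bar\Phi(z)\ge e^{-z^2}/4$ shows that the right side of (9) is at least $\theta_h\ge\alpha^{3/8}/4$. This exceeds $\alpha$, because $\alpha^{5/8}\le10^{-5/8}<1/4$.

Thus $\liminf_{J_0}Q(J_0,r)>\alpha$ for every $r\le(b/\epsilon)\max(K/128,\,L/24)$. This maximum is at least $(K+L)/152$, which completes the proof. ∎

The lower bounds do not depend on ties among the BFs. To remove ties, replace $\mathbf X_j$ by $B_j\mathbf X_j+\eta V_j\mathbf 1$, with independent $B_j\sim\mathrm{Bernoulli}(1-\eta)$ and $V_j\sim\mathrm{Uniform}(0,2)$, and keep the same weights. This preserves (A1) and (A2) and makes the BFs distinct. It also increases all of them with probability tending to one as $\eta\to0$. So the lower bounds apply to the cutoff form of the adjustment with a fine grid as well.

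### Proof of Theorem 3

Take any decomposition $P=\pi P_0+(1-\pi)P_1$ allowed in the definition of $\pi^*=\pi^*(P)$. Generate the data by labeling each unit null with probability $\pi$ and then drawing from $P_0$ or $P_1$. Given the labels, (A1) and (A2) hold with $b=1$, and $J_0/J\to\pi$ almost surely. Taking $\pi>\pi^*-\eta$ proves (ii). Applying Corollary 1 along a sequence of such $\pi$ tending to $\pi^*$ gives $\liminf_J\hat\pi_0^+\ge\pi^*$ almost surely.

It remains to bound the limit superior. Let $\mathbf X\sim P$. Let $C$ be the set of $(t,u)\in\mathbb R\times\mathbb R^K$ for which some measurable $f$ with values in $[0,1]$ satisfies

$$t\le\mathbb Ef(\mathbf X),\qquad u\ge\mathbb E\{f(\mathbf X)(\mathbf X-\mathbf 1)\}.$$

The set $C$ is convex and contains the origin. It is also closed. Indeed, any sequence $f_i$ has a subsequence converging weakly in $L^2(P)$ to some $f$ with values in $[0,1]$. Along it, $\mathbb Ef_i\to\mathbb Ef$. Truncating $X_k$ and using monotone convergence gives $\mathbb E(fX_k)\le\liminf_i\mathbb E(f_iX_k)$.

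Fix $\pi'>\pi^*$. Then $(\pi',0)\notin C$, since otherwise $dP_0=f\,dP/\mathbb Ef$ would give a decomposition with $\pi\ge\pi'$. By strict separation, there are $\lambda\in\mathbb R$ and $v\in\mathbb R^K$ with

$$\sup_{(t,u)\in C}(\lambda t-v^Tu)<\lambda\pi' .$$

The origin forces $\lambda>0$, so we may take $\lambda=1$. Since $u$ can be increased freely within $C$, we also have $v\ge0$. Choose $f$ to be the indicator of $\{v^T(\mathbf X-\mathbf 1)<1,\ |\mathbf X|\le N\}$ and let $N\to\infty$. This gives

$$\mathbb E\{1-v^T(\mathbf X-\mathbf 1)\}_+\le\pi'. \tag{10}$$

If $v=0$, then $\pi'\ge1\ge\hat\pi_0^+$. Otherwise put $w=v/|v|$. By (2), the $\hat J_0(w)-1$ smallest BFs sum to at most $a\{\hat J_0(w)-1\}$. Keeping only these units in the sum below gives

$$\sum_{j=1}^J\{1-v^T(\mathbf X_j-\mathbf 1)\}_+\ge\{\hat J_0(w)-1\}(1-|v|\epsilon).$$

Since $\epsilon\to0$, the strong law and (10) give $\limsup_J\hat J_{\min}/J\le\pi'$ almost surely. The correction in Algorithm 1 is $O(J^{-2/3}\log J)$, so $\limsup_J\hat\pi_0^+\le\pi'$. Letting $\pi'$ decrease to $\pi^*$ along a sequence proves (i). ∎
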